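# Feature Independence Controls Bandwidth Scaling in Quantum Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernel methods fail to generalize when the top eigenvalue of the kernel integral operator is very small. A common remedy is to multiply the $n$ input features by a bandwidth parameter $c$. For a product embedding of independent features, $c\sim n^{-1/2}$ is known to keep this eigenvalue constant. Standard preprocessing, however, only makes features uncorrelated. We determine how far the $n^{-1/2}$ rule extends, in the worst case over bounded data and over circuits that encode each feature once through a generator of bounded norm. For uncorrelated features the critical bandwidth is $\Theta(n^{-2/3})$: within a constant factor of this value, the worst-case top eigenvalue falls from a constant to $e^{-\Theta(n^{1/3})}$. For circuits with $D$ layers of commuting encoding gates, the critical bandwidth is $\Theta(\max\{(nD)^{-1/2},n^{-2/3}\})$. If all polynomials of degree at most $k$ have nearly the same mean square as on uniform data, the critical exponent exceeds $1/2$ by $\Theta(2^{-k})$. The order $k$ needed to restore the rule $c=a/\sqrt n$, for a small constant $a$, is $(1+o(1))\log_2\log_2 n$. For every fixed $k$, we give a circuit and exactly $k$-wise independent data on which kernel ridge regression with $c=n^{-1/2}$ learns no target function from polynomially many samples.

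## 1 Introduction

A quantum kernel method embeds classical data in quantum states and passes their overlaps to a classical learning algorithm (Havlíček et al., 2019; Schuld & Killoran, 2019). If the states spread over too much of the Hilbert space, the top eigenvalue $\eta_{\max}$ of the kernel integral operator becomes exponentially small, and learning requires exponentially many samples (Kübler et al., 2021; Huang et al., 2021). Shaydulin & Wild (2022) found that rescaling the inputs by a bandwidth parameter $c$ can prevent this.

Canatar et al. (2023) explain the effect on a solvable model, in which $n$ independent uniform features rotate $n$ separate qubits. With $c=an^{-\alpha}$, they show that $\alpha\ge 1/2$ is needed and that $\alpha=1/2$ keeps $\eta_{\max}$ constant. They also measure an exponent of $0.506$ for an entangling feature map on images reduced by principal component analysis (PCA). This agreement raises the question of whether $1/2$ is a universal exponent. PCA removes correlations between features but not higher-order dependence, so the solvable model does not answer it.

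In this work we show that the exponent is not universal, and we quantify how much independence it needs. We allow any circuit that encodes each bounded feature once through a bounded generator, with arbitrary gates in between. On uncorrelated data, the exponent that protects all such circuits is exactly $2/3$. The obstruction is that uncorrelated features can act as the oracle of a quantum search, whose result tells the circuit how to add up the remaining features coherently. Search needs depth, and we also determine the dependence on the number of encoding layers up to constant factors.

Our main contribution is to show that this obstruction persists at every order. Suppose that polynomials of degree at most $k$ have nearly the same mean square as on uniform data. Then the exponent

$$\alpha_k=\frac{1}{2-2^{-k}}=\frac23,\ \frac47,\ \frac8{15},\ \dots$$

protects every circuit in our class, while no exponent below $\alpha_{k+2}$ does. The counterexamples are also exactly $k$-wise independent. Thus no fixed number of moments of the data can certify the $n^{-1/2}$ rule.

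These are worst-case statements, and the counterexamples are built for the purpose. Our positive results concern $\eta_{\max}$, the quantity by which Canatar et al. calibrate the scaling of the bandwidth. They do not assert alignment with a particular target.

## 2 Background

Inputs $x\in[-\pi,\pi]^n$ are drawn from a distribution $p$. We write $\|\cdot\|_2$ for the $L_2(p)$ norm of a scalar or vector-valued function. The letter $C$ denotes absolute constants, and $\log$ is to base 2.

**Feature maps with bandwidth.** Throughout, a *feature map* has the form

$$\psi(x)=W_n\,e^{icx_nH_n/2}\,W_{n-1}\cdots W_1\,e^{icx_1H_1/2}\,W_0|0\rangle,\qquad 0<c\le1. \tag{1}$$

The $W_j$ are unitaries on a space of any finite dimension, and the $H_j$ are Hermitian with $\|H_j\|\le1$. The map has *encoding depth* $D$ if the indices split into at most $D$ intervals, called layers, inside which the $H_j$ commute and the intervening $W_j$ are identities.

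The product model of Canatar et al. has depth 1, with $H_j$ the Pauli operator $X$ on qubit $j$. Their Hamiltonian evolution map also has the form (1), after a constant rescaling of $c$.

**Learning with kernels.** The kernel is $K(x,x')=|\langle\psi(x),\psi(x')\rangle|^2$. Its integral operator on $L_2(p)$ has trace 1 and top eigenvalue $\eta_{\max}$. The mean embedding is $\bar\rho=\mathbb E\,\psi\psi^\dagger$.

Given $P$ independent samples with labels $y^\mu=\bar f(x^\mu)$ and Gram matrix $\mathbf K$, kernel ridge regression (KRR) returns $f^*=\sum_\mu[(\mathbf K+\lambda I)^{-1}y]_\mu K(\cdot,x^\mu)$. The following are variants of results of Kübler et al. (2021). Appendix A gives proofs.

**Lemma 1.**

(a) *For every unit vector $v$, $\ (\mathbb E|\langle v,\psi\rangle|^2)^2\le\eta_{\max}\le\|\bar\rho\|$. In particular, $\eta_{\max}\ge1-2\|\psi-\psi(0)\|_2^2$.*

(b) *For every $\bar f\in L_2(p)$, with probability at least $1-5P\sqrt{\eta_{\max}}$, all $\lambda\ge0$ give*

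$$\|f^*-\bar f\|_2^2\ge(1-3\eta_{\max}^{1/4})\|\bar f\|_2^2 .$$

**Classes of data.** We call $p$

- *uncorrelated* if $\mathbb E x_j=0$ and $\mathbb E x_jx_{j'}=0$ for $j\ne j'$;
- *$k$-wise uniform* if any $k$ features are independent and uniform on $[-\pi,\pi]$;
- *whitened to order $k$* if $|\mathbb E_pf^2-\mathbb E_{\rm unif}f^2|\le\frac12\mathbb E_{\rm unif}f^2$ for every real polynomial $f$ of degree at most $k$.

Every $2k$-wise uniform distribution is whitened to order $k$.

The *critical bandwidth* $c^*$ of a class of maps and distributions is the infimum of those $c$ at which some member has $\eta_{\max}\le1/2$.

**Amplitude amplification.** Let $u,w$ be unit vectors with $\langle u,w\rangle=\sin\vartheta>0$. Then (Grover, 1996; Brassard et al., 2002)

$$\big[(2ww^\dagger-I)(I-2uu^\dagger)\big]^jw=\sin((2j+1)\vartheta)\,u+\cos((2j+1)\vartheta)\,u^\perp, \tag{2}$$

where $u^\perp$ is a unit vector orthogonal to $u$ in the span of $u$ and $w$. For $h,g\in\mathbb F_2^m$ we write $\chi_h(g)=(-1)^{h\cdot g}$.

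## 3 Motivating example: no generalization at the usual bandwidth

### 3.1 Uncorrelated features can hide a search oracle

Assume $nc^{3/2}\ge16$. Choose $T=2^m\in[2/c,4/c)$, and put $G=\mathbb F_2^m$ and $a=2\pi/(cT)\le\pi$. Divide the features into $\lfloor n/T\rfloor$ blocks, each indexed by $G$. A data point is generated from a uniform key $h\in G$ and independent uniform signs $s_b$, one per block:

$$x_{b,g}=a\,s_b\,\chi_h(g). \tag{3}$$

Leftover features are independent, equal to $\pm a$ with equal probability, and have $H_j=0$. Every product of one, two or three distinct features has mean zero. The features are therefore uncorrelated, and even 3-wise independent.

The circuit has a register with basis $\{|h'\rangle:h'\in G\}\cup\{|\bot\rangle\}$. Feature $(b,g)$ has generator $Z_g=\sum_{h'\in G}\chi_{h'}(g)|h'\rangle\langle h'|$. These commute, and $\sum_g\chi_h(g)Z_g=T|h\rangle\langle h|$. Hence block $b$ applies

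$$\prod_{g}e^{icx_{b,g}Z_g/2}=e^{i\pi s_b|h\rangle\langle h|}=I-2|h\rangle\langle h|. \tag{4}$$

The sign $s_b$, which decorrelates the blocks, has dropped out. Every block is the same search oracle.

Let $N=\lfloor\sqrt T\rfloor$ and $\vartheta=\pi/(4N+2)\le T^{-1/2}$. There is a unit vector $w$ with $\langle h'|w\rangle=\sin\vartheta$ for all $h'\in G$, the remaining weight being on $|\bot\rangle$. Start in $w$, and follow each of the first $N$ blocks by $2ww^\dagger-I$. By (2), the register then holds exactly $|h\rangle$.

For each remaining block, use the generators $Z_g\otimes X/4$, with $X$ acting on a new qubit. This qubit ends in $(|0\rangle+is_b|1\rangle)/\sqrt2$, and the two signs give orthogonal states. There are $R=\lfloor n/T\rfloor-N\ge cn/8-1$ such blocks. The embedding is thus uniform over $T2^R$ orthogonal states, and Lemma 1(a) gives $\eta_{\max}\le2^{-cn/8}$.

At $c=n^{-1/2}$ and large $n$, this bound is $2^{-\sqrt n/8}$. By Lemma 1(b), KRR then needs $2^{\Omega(\sqrt n)}$ samples even for the target $\bar f(x)=x_1$. Appendix B shows that the example is optimal both in where the collapse begins and in how severe it is.

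**Theorem 1.** *Let $\eta^*(n,c)$ be the infimum of $\eta_{\max}$ over feature maps (1) and uncorrelated distributions on $[-\pi,\pi]^n$. Then $\eta^*(n,c)\ge1-Cnc^{3/2}$. If $nc^{3/2}\ge16$, then*

$$e^{-2\pi cn}\le\eta^*(n,c)\le2^{-cn/8}.$$

*The bound $\eta_{\max}\ge e^{-2\pi cn}$ holds for every distribution on $[-\pi,\pi]^n$.*

Above the threshold, decorrelating the data therefore changes the worst case only by a constant factor in the exponent.

### 3.2 Tuning does not remove the obstruction

The example was built for a given $c$. At the cost of logarithmic factors, a single model fails at all bandwidths above the threshold (Appendix C.1).

**Proposition 1.** *For each $n\ge2$ there are fixed $W_j$, $H_j$ and a fixed uncorrelated distribution such that, for all $c\in(0,1]$,*

$$\eta_{\max}\le2\exp\!\Big(-\frac{nc^{3/2}}{C\log^3n}\Big).$$

## 4 Effect of depth and independence on scaling

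The example uses a deep circuit and data with dependence among four features. We now restrict each of these in turn.

### 4.1 Explicit scaling at every encoding depth

**Theorem 2.** *Let $n,D\ge1$, $0<c\le1$ and $\Lambda=nc^2\min\{D,c^{-1/2}\}$.*

(a) *Every feature map of encoding depth $D$ has $\eta_{\max}\ge1-C\Lambda$ on every uncorrelated distribution.*

(b) *Some feature map of encoding depth $D$ and some 3-wise uniform distribution, both depending on $n,c,D$, have $\eta_{\max}\le2e^{-\Lambda/C}$.*

The proofs are in Appendices B and C.2. At bounded depth, uncorrelated features suffice for the $n^{-1/2}$ rule. As the depth grows, the critical bandwidth shrinks like $D^{-1/2}$ until $D\approx n^{1/3}$, and further depth has no effect.

### 4.2 A hierarchy of exponents

**Theorem 3.** *Let $n,k\ge1$ and $0<c\le1/4$. The constant $C$ below is independent of $k$.*

(a) *Every feature map (1), on every distribution whitened to order $k$, has*

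$$\eta_{\max}\ge1-Cn\,c^{\,2-2^{-k}}.$$

(b) *There are a feature map and a distribution, both depending on $n,c,k$, such that the distribution is whitened to order $k$ and $k$-wise uniform, and*

$$\eta_{\max}\le2\exp\!\Big(-\frac{n\,c^{\,2-2^{-k-2}}}{\log^{Ck}(1/c)}\Big).$$

We outline the mechanism here. The proofs are in Appendices B and D.

For (a), consider a vector that is a polynomial of degree $l$ in the features already encoded. At degree $k$ the moment assumption gives no further cancellation, so the vector may move by a constant within $1/c$ gates. Suppose that vectors of degree $l+1$ stay nearly fixed for $t$ gates. Over those gates, the first-order changes of a vector of degree $l$ add in quadrature, to about $c\sqrt t$. That vector therefore stays nearly fixed for $\sqrt t/c$ gates. Iterating $t\mapsto\sqrt t/c$ a total of $k$ times from $t=1/c$ gives $c^{-(2-2^{-k})}$.

For (b), we realize this recursion in a circuit. Higher-order independence calls for a key space too large to search directly. The circuit instead reaches the key through $k-1$ intermediate states of increasing degree, and uses search only for the last step.

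**Table 1.** Critical bandwidths for feature maps (1), with $k$ fixed. The last row follows from Theorem 3(a) as $k\to\infty$ and from the product model.

| Data | Encoding depth | Critical bandwidth |
|---|---|---|
| uncorrelated, or 3-wise uniform | $D$ | $\Theta(\max\{(nD)^{-1/2},n^{-2/3}\})$ |
| uncorrelated, or 3-wise uniform | any | $\Theta(n^{-2/3})$ |
| whitened to order $k$ | any | $\Omega(n^{-\alpha_k})\le c^*\le n^{-\alpha_{k+2}+o(1)}$ |
| $2k$-wise uniform | any | $\Omega(n^{-\alpha_k})\le c^*\le n^{-\alpha_{2k+2}+o(1)}$ |
| uniform | any | $\Theta(n^{-1/2})$ |

Since $\alpha_k-\frac12=1/(2^{k+2}-2)$, the third row determines the excess over $1/2$ up to a constant factor. Theorem 3 also allows $k$ to grow with $n$.

**Corollary 1.** *Fix $a>0$, let $c=a/\sqrt n$, and let $n$ be large.*

(a) *If $k\ge\log\log n$, every feature map (1) has $\eta_{\max}\ge1-Ca^2$ on every distribution whitened to order $k$.*

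(b) *If $1\le k\le\log\log n-3\log\log\log n$, some feature map has $\eta_{\max}=n^{-\omega(1)}$ on some distribution that is whitened to order $k$ and $k$-wise uniform.*

*Proof.* In (a), $c^{-2^{-k}}\le2$. In (b), $c^{-2^{-k-2}}=2^{\Omega((\log\log n)^3)}$, while $\log^{Ck}(1/c)=2^{O((\log\log n)^2)}$. Apply Theorem 3. ∎

## 5 Related Work

Kübler et al. (2021) connect a small top eigenvalue to the failure of KRR, and Thanasilp et al. (2024) identify several causes of exponential concentration of kernel values. Canatar et al. (2023) derive the scaling $n^{-1/2}$ for a product map on uniform data. Flórez-Ablan et al. (2025) extend that calculation to repeated product layers, again on independent uniform features. Slattery et al. (2023) tune the bandwidth to hold the top eigenvalue fixed, and include numerical experiments on linearly correlated features. Lerch et al. (2024) construct classical surrogates on parameter regions of radius $n^{-1/2}$ for independent parameters and $n^{-1}$ in the worst case. To our knowledge, no earlier work gives bandwidth exponents under limited independence.

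For fully independent angles, it is well known that $n$ small centered rotations accumulate to $O(c\sqrt n)$. This underlies random decoupling (Viola & Knill, 2005), randomized gate synthesis (Hastings, 2016; Campbell, 2017) and random product formulas (Chen et al., 2021). We use the averaging argument from that literature to analyze our examples. Appendix B obtains the same bound, for $c$ of order $n^{-1/2}$, from moments of order $O(\log\log n)$.

Benjamini et al. (2006) and Narayanan (2018) study scalar random walks with $k$-wise independent steps. There, pairwise independence increases the expected maximal displacement by at most a logarithmic factor, and 4-wise independence removes even that. For noncommuting rotations in unrestricted dimension, we find a polynomial loss at every fixed order.

Our constructions use amplitude amplification, including the exact version of Brassard et al. (2002), and the standard Hadamard and BCH sample spaces for limited independence (Alon et al., 1986). The halving argument in Appendix B follows the sewing technique of rough path theory (Gubinelli, 2004). Exponents of a similar form arise from nested search in quantum multi-collision finding (Liu & Zhandry, 2019).

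## 6 Discussion

We studied how the bandwidth must scale to keep the top eigenvalue large for every circuit of the form (1). The exponent $1/2$ is valid for uncorrelated data at bounded encoding depth, and at any depth for data whitened to order $\log\log n$. No fixed order of independence makes it valid at all depths.

The examples are efficient: for fixed $k$, each gate acts on $O(\log n)$ qubits. They are nevertheless matched to their data, and we do not claim that common feature maps behave this way on natural datasets. They show that a proof of the $n^{-1/2}$ rule for deep circuits must use either the structure of the circuit or more than finitely many moments of the data.

Two limitations remain. The exact exponent for whitening of order $k\ge2$ is only located in $[\alpha_{k+2},\alpha_k]$. Also, maps whose rotation angles contain products of features, such as the IQP map used by Canatar et al., lie outside (1).

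## A The Top Eigenvalue and Generalization

*Proof of Lemma 1(a).* The integral operator has the same nonzero spectrum as the second-moment operator of the feature $\psi\psi^\dagger$. Therefore

$$\eta_{\max}=\max\{\mathbb E\langle\psi,O\psi\rangle^2:\ O=O^\dagger,\ \operatorname{Tr}O^2=1\}.$$

Taking $O=vv^\dagger$ and applying Jensen's inequality gives the lower bound. The upper bound follows from $\mathbb E\langle\psi,O\psi\rangle^2\le\operatorname{Tr}(O^2\bar\rho)\le\|\bar\rho\|$. For the last claim, take $v=\psi(0)$ and use $|\langle v,\psi\rangle|^2\ge1-\|\psi-v\|^2$. ∎

*Proof of Lemma 1(b).* Write $\eta=\eta_{\max}$ and assume $P\sqrt\eta\le1$, since otherwise there is nothing to prove. The eigenvalues sum to 1, so $\mathbb EK(x,x')^2\le\eta$ and $\mathbb E\|\mathbf K-I\|_F^2\le P^2\eta$. By Markov's inequality, both $\mathbf K\succeq I/2$ and $\|y\|^2\le\|\bar f\|_2^2/\sqrt\eta$ hold outside an event of probability $4P^2\eta+P\sqrt\eta\le5P\sqrt\eta$.

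When both hold, the squared reproducing kernel norm of $f^*$ is at most $y^\top\mathbf K^{-1}y\le2\|y\|^2$. Hence $\|f^*\|_2^2\le2\eta\|y\|^2\le2\sqrt\eta\,\|\bar f\|_2^2$. Now use $\|f^*-\bar f\|_2^2\ge\|\bar f\|_2^2-2\|f^*\|_2\|\bar f\|_2$. ∎

## B Lower Bounds on the Top Eigenvalue

Put $z=x/\pi$ and $\theta=\pi c/2$. Moving all $W_j$ to the end of the circuit conjugates the generators and leaves a final unitary that does not affect the kernel. We may therefore assume

$$\psi(x)=e^{i\theta z_nH_n}\cdots e^{i\theta z_1H_1}\psi(0).$$

Generators in a common layer still commute.

### B.1 Arbitrary data

Expanding every exponential gives $\psi=\sum_{\nu\in\mathbb N^n}w_\nu z^\nu v_\nu$. Here the $v_\nu$ are fixed vectors of norm at most 1, and the weights $w_\nu=\prod_j\theta^{\nu_j}/\nu_j!$ sum to $e^{\theta n}$. Thus

$$1=\mathbb E\|\psi\|^2\le\sum_\nu w_\nu\,\mathbb E|\langle v_\nu,\psi\rangle|,$$

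so some $\nu$ has $\mathbb E|\langle v_\nu,\psi\rangle|\ge e^{-\theta n}$. Lemma 1(a) gives $\eta_{\max}\ge e^{-4\theta n}=e^{-2\pi cn}$.

### B.2 Data with controlled moments

Write $z_S=\prod_{j\in S}z_j$. We use only the following property: for all $0\le l\le k$ and all fixed vectors $v_S$,

$$\Big\|\sum_{|S|=l}z_Sv_S\Big\|_2^2\le\sum_{|S|=l}\|v_S\|^2. \tag{B.1}$$

It suffices to check this for real scalars. It holds with $k=1$ for uncorrelated data. It holds for data whitened to order $k$, because on uniform data the $z_S$ are orthogonal with mean square $3^{-l}$.

**Lemma 2.** *If (B.1) holds and $\theta\le1/64$, then $\|\psi-\psi(0)\|_2^2\le512\,n\,\theta^{2-2^{-k}}$.*

*Proof.* Extend the circuit by $z_j=0$ and $H_j=0$ for $j>n$. For an interval $J$ of indices, let $U_J$ be the ordered product of its gates, and set

$$A_J=i\theta\sum_{j\in J}z_jH_j,\qquad A'_J=-\theta^2\sum_{j,j'\in J,\ j<j'}z_jz_{j'}H_{j'}H_j .$$

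An *$l$-form before $J$* is an expression $\xi=\sum_{|S|=l}z_Sv_S$ in which all indices precede $J$. Its *size* is $(\sum_S\|v_S\|^2)^{1/2}$. If $\xi$ has size at most 1 and $|J|=t$, then $A_J\xi$ is an $(l+1)$-form of size at most $\theta\sqrt t$. Likewise $A'_J\xi$ is an $(l+2)$-form of size at most $\theta^2t$. In both cases the monomials produced are distinct.

Take suprema over intervals of length $t$ and $l$-forms of size at most 1 before them, and define

$$
\begin{aligned}
R^0_l(t)&=\sup\|(U_J-I)\xi\|_2 &&(l\le k),\\
R^1_l(t)&=\sup\|(U_J-I-A_J)\xi\|_2 &&(l\le k-1),\\
R^2_l(t)&=\sup\|(U_J-I-A_J-A'_J)\xi\|_2 &&(l\le k-2).
\end{aligned}
$$

By (B.1), we have $R^0_l\le2$, $\ |R^0_l(t)-R^1_l(t)|\le\theta\sqrt t$ and $R^1_l(t)\le R^2_l(t)+\theta^2t$. Also $R^1_l(1)$ and $R^2_l(1)$ are at most $\theta^2/2$.

Split $J$ into an earlier part $E$ and a later part $F$, so that $U_J=U_FU_E$. Direct expansion gives

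$$
\begin{aligned}
U_J-I&=(U_F-I)+U_F(U_E-I),\\
U_J-I-A_J&=(U_F-I-A_F)+U_F(U_E-I-A_E)+(U_F-I)A_E,\\
U_J-I-A_J-A'_J&=(U_F-I-A_F-A'_F)+U_F(U_E-I-A_E-A'_E)\\
&\quad+(U_F-I)A'_E+(U_F-I-A_F)A_E .
\end{aligned}
$$

Since $U_F$ is unitary for every $x$, the first identity shows that $R^0_l$ is subadditive. In particular, $R^0_k(t)\le\theta t$. Since $A_E\xi$ and $A'_E\xi$ are forms before $F$, the other identities give

$$R^1_l(2t)\le2R^1_l(t)+\theta\sqrt t\,R^0_{l+1}(t), \tag{B.2}$$

$$R^2_l(2t)\le2R^2_l(t)+\theta^2t\,R^0_{l+2}(t)+\theta\sqrt t\,R^1_{l+1}(t). \tag{B.3}$$

Let $\sigma_l=64\theta^2(64\theta)^{-2^{l-k}}$. Then $\sigma_k=\theta$, $\ \sigma_l=8\theta\sqrt{\sigma_{l+1}}$ and $64\theta^2\le\sigma_l\le\theta$. We claim that

$$R^1_l(t)\le\sigma_lt\qquad\text{for all }l<k\text{ and all powers of two }t. \tag{B.4}$$

At any given $l$, (B.4) implies

$$R^0_l(t)\le\min\{2,\ \theta\sqrt t+\sigma_lt\}\le\theta\sqrt t+\sqrt{2\sigma_lt}\le2\sqrt{\sigma_lt}. \tag{B.5}$$

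This bound also holds at $l=k$, since $R^0_k(t)\le\sigma_kt$.

We prove (B.4) by downward induction on $l$. For $l=k-1$, the last term of (B.2) is at most $\theta\sigma_{l+1}t^{3/2}$. For $l\le k-2$, the induction hypothesis bounds the last two terms of (B.3) together by $\frac54\theta\sigma_{l+1}t^{3/2}$. Divide the relevant recursion by $2t$ and sum the geometric series. In both cases,

$$R^1_l(t)/t\le\tfrac32\theta^2+2\theta\sigma_{l+1}\sqrt t .$$

Let $t_*$ be the power of two with $\frac12<\sigma_{l+1}t_*\le1$. For $t\le t_*$, the right side is at most $3\theta\sqrt{\sigma_{l+1}}\le\sigma_l$. For $t>t_*$, subadditivity gives

$$R^1_l(t)\le\frac t{t_*}\big(R^1_l(t_*)+\theta\sqrt{t_*}\big)+\theta\sqrt t\le(3+2\sqrt2)\,\theta\sqrt{\sigma_{l+1}}\;t\le\sigma_lt .$$

This proves (B.4). Finally, apply (B.5) with $l=0$, $\xi=\psi(0)$ and $n\le t<2n$. It gives $\|\psi-\psi(0)\|_2^2\le8\sigma_0n\le512\,n\,\theta^{2-2^{-k}}$. ∎

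Lemmas 1(a) and 2 prove Theorem 3(a) and the first bound of Theorem 1. When $\theta>1/64$, both are trivial for large $C$.

For Theorem 2(a), a layer $J$ has $U_J=e^{A_J}$ with $A_J$ anti-Hermitian. Hence $\|(U_J-I)\psi(0)\|_2\le\|A_J\psi(0)\|_2\le\theta\sqrt{|J|}$. Summing over layers gives $\|\psi-\psi(0)\|_2\le\theta\sqrt{Dn}$. Together with the bound for $k=1$, this proves the claim.

## C Constructions for Uncorrelated Data

### C.1 One model for all bandwidths

*Proof of Proposition 1.* Fix a power of two $T$ with $2\le T\le n$, and take $G,N,w,Z_g$ as in Section 3.1. Let $L$ be the least power of two with $L\ge\log T+10$. A *trial* uses the $t_T=2LNT$ features

$$x_{b,j,g}=\tfrac\pi4\,s_b\,\chi_{h_0}(j)\,\chi_h(g),\qquad 1\le b\le N,\quad j\in\mathbb F_2^{\log 2L},\quad g\in G,$$

where $h_0$ is a second uniform key. This has the form (3) over a larger group, so the features are uncorrelated.

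The trial has $L$ ancilla qubits and starts in $w\otimes|0^L\rangle$. Round $b$ has four steps.

1. Encode the first $L$ values of $j$ with generators $Z_g\otimes X$, one value for each ancilla.
2. Apply $2|0^L\rangle\langle0^L|-I$ to the ancillas.
3. Encode the other $L$ values of $j$ in the same way, with generators $-Z_g\otimes X$.
4. Apply $2ww^\dagger-I$ to the register.

Suppose that $T\in[2/c,4/c)$ and $h_0=0$. Controlled on $|h\rangle$, step 1 applies $e^{is_b\phi X}$ to each ancilla, where $\phi=\pi cT/8\in[\pi/4,\pi/2)$. Step 3 is its inverse. On states with zero ancillas, steps 1–3 therefore implement (4) with error at most $2\cos^L\phi\le2^{1-L/2}$. The final state is within $N2^{1-L/2}\le1/16$ of $|h\rangle|0^L\rangle$.

Hence every unit vector $v$ satisfies $\mathbb E[\,|\langle v,\psi\rangle|^2\mid h_0=0]\le(T^{-1/2}+1/16)^2\le3/5$. Since $h_0=0$ has probability $1/(2L)$, the trial has $\|\bar\rho\|\le1-1/(5L)$.

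Now use $\lfloor n/(t_T\log n)\rfloor$ independent trials for every $T$, on separate registers. Leftover features are independent and uniform, with $H_j=0$. The mean embedding is the tensor product of those of the trials. Given $c$, keeping only the factors with $T\in[2/c,4/c)$ yields

$$\eta_{\max}\le2\exp\!\big(-n/(10L^2T^{3/2}\log n)\big),$$

which is the claim. If that value of $T$ exceeds $n$, then $nc^{3/2}<8$ and the claim is trivial. ∎

### C.2 Uniform marginals and bounded depth

We first describe how to simulate prescribed gates with features that have uniform marginals.

An *abstract circuit* consists of fixed unitaries and gates $e^{i\zeta_\kappa\phi_\kappa H_\kappa}$. Each label $\kappa$ is used once, $\phi_\kappa>0$ is a fixed angle, $\|H_\kappa\|\le1$, and the $\zeta_\kappa$ are possibly dependent random signs.

Fix $\beta\in(0,1]$. The *realization* of the abstract circuit replaces gate $\kappa$ by a group of

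$$\Delta_\kappa=\big\lceil(2\phi_\kappa/(c\beta))^2\big\rceil \tag{C.1}$$

consecutive features, all with generator $H_\kappa$. Their joint value is $y_\kappa\tilde x_\kappa$, defined as follows.

- The vector $\tilde x_\kappa$ is uniform on the half of $[-\pi,\pi]^{\Delta_\kappa}$ with positive coordinate sum, independently of everything else. Let $m_\kappa$ be the mean of that sum.
- Given $\zeta$, the $y_\kappa$ are independent signs with means $\beta_\kappa\zeta_\kappa$, where $\beta_\kappa=2\phi_\kappa/(cm_\kappa)$.

A sum $Y$ of $\Delta$ independent uniform features has $\mathbb EY^2=\pi^2\Delta/3$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}\ge\sqrt\Delta$. Thus $\beta_\kappa\le\beta$, and the signs $y_\kappa$ are well defined. If any $k$ of the $\zeta_\kappa$ are independent and unbiased, so are any $k$ of the $y_\kappa$, and the features are $k$-wise uniform.

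Group $\kappa$ applies $e^{i\Theta H_\kappa}$ for a random angle $\Theta$. Given $\zeta$, this angle has mean $\zeta_\kappa\phi_\kappa$ and second moment at most $c^2\Delta_\kappa$. By Taylor's theorem, the conditional mean of the gate is within $c^2\Delta_\kappa/2$ of the abstract gate in operator norm. The groups are conditionally independent, so with $t=\sum_\kappa\Delta_\kappa$,

$$\big\|\mathbb E[\psi\mid\zeta]-\psi_{\rm abstract}(\zeta)\big\|\le c^2t/2. \tag{C.2}$$

**Lemma 3.** *Suppose that a map on $t$ features satisfies $\|\mathbb E[\psi\mid h]-u_h\|\le1/32$ for all $h$, where $h$ is uniform on at least 16 values and the $u_h$ are orthonormal. Then $\lfloor n/t\rfloor$ independent copies on separate registers have $\eta_{\max}\le2^{1-n/t}$, at the same encoding depth.*

*Proof.* We have $\|\psi-u_h\|_2^2=2-2\operatorname{Re}\mathbb E\langle u_h,\psi\rangle\le1/16$. For every unit $v$, it follows that $\|\langle v,\psi\rangle\|_2\le\|\langle v,u_h\rangle\|_2+1/4\le1/2$. One copy therefore has $\|\bar\rho\|\le1/4$. This norm is multiplicative over independent copies, and their layers can be run in parallel. ∎

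As before, leftover features are independent and uniform, with $H_j=0$.

We also use the product model on uniform data, which satisfies

$$\eta_{\max}\le\|\bar\rho\|=\Big(\frac12+\frac{\sin\pi c}{2\pi c}\Big)^n\le\Big(1-\frac{c^2}2\Big)^n\le e^{-c^2n/2}. \tag{C.3}$$

*Proof of Theorem 2(b).* Let $T$ be the largest power of two not exceeding $\min\{D^2,1/c\}$, so that $\Lambda\le\sqrt{2T}\,nc^2$. If $T$ is below a large absolute constant, (C.3) suffices.

Otherwise, take the search in Section 3.1, with this $T$, as an abstract circuit. It has signs $\zeta_{b,g}=s_b\chi_h(g)$, angles $\pi/T$ and $N=\lfloor\sqrt T\rfloor\le D$ layers, and it outputs $|h\rangle$. Its realization with $\beta=1$ is 3-wise uniform and uses

$$t=NT\big\lceil(2\pi/(cT))^2\big\rceil\le\frac{8\pi^2}{c^2\sqrt T}$$

features. The error (C.2) is at most $4\pi^2/\sqrt T\le1/32$. Lemma 3 completes the proof. ∎

## D Construction for Every Order

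This appendix proves Theorem 3(b). The case $k=1$ follows from Theorem 2(b), so let $k\ge2$. Put

$$\tau=1/c,\qquad \ell=\log\tau\ge2,\qquad \gamma=2^{-k-2}.$$

Let $C_0$ be a large absolute constant. If $\tau^\gamma<\ell^{C_0k}$, the theorem follows from (C.3). We therefore assume

$$\tau^\gamma\ge\ell^{C_0k}, \tag{D.1}$$

which implies $\ell\ge C_0k2^{k+2}$.

We write $X\lesssim Y$ for $X\le\ell^{C_1k}Y$, where $C_1$ is absolute and independent of $C_0$. This absorbs factors such as $2^{k^2}$ and $k^k$. We will construct a trial with $t\lesssim\tau^{2-\gamma}$ features that satisfies the hypothesis of Lemma 3.

### D.1 The hidden signs

Set $\beta=\ell^{-2}$, $\ N=\lceil\tau\rceil$ and $T=\lceil2\pi\tau/\beta\rceil$. Let $q$ and $M$ be the least powers of two with

$$q\ge\sqrt N\,T,\qquad M\ge8(k+1)^2q^k .$$

Then $\tau^{3/2}\le q\lesssim\tau^{3/2}$. Let $G=\mathbb F_2^{\log M}$, and regard $\mathbb F_q^k$ as a subgroup of $G$. Draw a uniform key $h\in G$ and independent uniform signs $s_1,\dots,s_N$. There are two kinds of labels.

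- *Coupling labels* are elements $a\in\mathbb F_q\setminus\{0\}$. They have $g_a=(a,a^3,\dots,a^{2k-1})$ and $\zeta_a=\chi_h(g_a)$.
- *Oracle labels* are pairs $(b,j)$ with $1\le b\le N$ and $1\le j\le T$. They have $\zeta_{b,j}=s_b\chi_h(g_{b,j})$, for vectors $g_{b,j}\in G$ chosen below. Those with a common $b$ form a *block*.

No nonempty set of at most $2k$ vectors $g_a$ sums to zero. This is the BCH bound: in characteristic two, all power sums of degrees $1,\dots,2k$ would vanish, contradicting the Vandermonde determinant.

Call a set of labels *small* if it has at most $k$ elements. Its *odd blocks* are the blocks that it meets an odd number of times. Its *type* consists of its odd blocks and the sum of its vectors $g$. The type of the empty set is *trivial*. Writing $\zeta_S=\prod_{\kappa\in S}\zeta_\kappa$, the expectation $\mathbb E\zeta_S\zeta_{S'}$ is 1 if $S$ and $S'$ have the same type, and 0 otherwise.

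**Lemma 4.** *The $g_{b,j}$ can be chosen so that:*

(i) *no nonempty small set has trivial type;*

(ii) *at most $\ell^{2k}$ small sets have any given type;*

(iii) *$\big|T^{-1}\sum_j\chi_{h'}(g_{b,j})\big|\le\varepsilon$ for all $b$ and all $h'\ne0$, where $\varepsilon^2=2\ln(8NM)/T\lesssim1/\tau$.*

*Proof.* Choose the $g_{b,j}$ independently and uniformly.

A small set with prescribed odd blocks is a union of one label from each odd block, some pairs inside blocks, and some coupling labels. There are at most $q$ choices for each single label and at most $NT^2\le q^2$ for each pair. Hence there are at most $(k+1)^2q^k\le M/8$ such sets.

For (i), sets of coupling labels are covered by the BCH bound. Every other small set with no odd blocks sums to zero with probability $1/M$. So (i) fails with probability at most $1/8$.

For (ii), let the *oracle part* of a set be the indicator vector, over $\mathbb F_2$, of its oracle labels. By the BCH bound, distinct small sets of one type have distinct oracle parts. Put $\nu=\lceil k\ell\rceil+1\le\ell^2$. Any $\nu+1$ sets with affinely independent oracle parts have equal sums with probability $M^{-\nu}$.

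By (D.1), there are at most $\tau^{3k}=8^{k\ell}$ small sets. The probability that some type contains $\nu+1$ small sets with affinely independent oracle parts is thus at most $8^{k\ell}(M/8)^\nu M^{-\nu}\le1/8$.

Outside this event, the oracle parts of each type lie in an affine space of dimension at most $\nu-1$. Restriction to some set of at most $\nu-1$ coordinates is injective on that space. The restricted vectors have weight at most $k$, so there are at most $\nu^k\le\ell^{2k}$ of them.

Finally, Hoeffding's inequality shows that (iii) fails with probability at most $2NMe^{-T\varepsilon^2/2}=1/4$. The three failure probabilities sum to less than 1. ∎

### D.2 Moments of the data

Consider the realization, with the above $\beta$, of any abstract circuit that uses some of these labels. By (i), its features are $k$-wise uniform.

Let $\Gamma=(\mathbb E\,y_Sy_{S'})$, indexed by small sets. Its diagonal entries are 1. An off-diagonal entry vanishes unless $S$ and $S'$ have the same type. In that case (i) gives $|S\triangle S'|\ge k+1$, so the entry is at most $\beta^{k+1}$. By (ii),

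$$\|\Gamma-I\|\le\ell^{2k}\beta^{k+1}=\ell^{-2}.$$

Now take independent copies, as in Lemma 3. Treat each leftover feature as a further copy with one unbiased sign. The data remain $k$-wise uniform.

By (i), two monomials in $y$ of degree at most $k$ are orthogonal unless they involve exactly the same copies. For a fixed set of at most $k$ copies, their Gram matrix is a principal submatrix of the tensor product of the corresponding matrices $\Gamma$. All its eigenvalues therefore lie in

$$\big[(1-\ell^{-2})^k,\ (1+\ell^{-2})^k\big]\subset\big[\tfrac12,\tfrac32\big].$$

For fixed $\tilde x$, a polynomial of degree at most $k$ in $x$ is a multilinear polynomial of degree at most $k$ in $y$. Replacing $y$ by independent unbiased signs makes $x$ uniform. Averaging over $\tilde x$ shows that the data are whitened to order $k$.

### D.3 The circuit

For $1\le l\le k-1$, set

$$B_l=\big\lceil\tau^{2^{l-1}\gamma}\big\rceil,\qquad N_l=2^{l-1}B_1\cdots B_l,\qquad d_l=\big\lfloor q/(kN_l)\big\rfloor .$$

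Then $N_l\le4^l\tau^{(2^l-1)\gamma}$, which gives

$$N_l/B_l^2\lesssim\tau^{-\gamma},\qquad N_{k-1}\lesssim\tau^{1/8-\gamma},\qquad \prod_{l<k}N_l\lesssim\tau^{1/4}. \tag{D.2}$$

In particular, $d_l\ge q/(2kN_l)$. Since $\sum_lN_ld_l<q$, we can reserve $N_l$ lists of $d_l$ coupling labels at each level $l$, with all lists disjoint.

The Hilbert space is

$$\mathcal E_0\oplus\cdots\oplus\mathcal E_{k-1}\oplus\mathbb C^G,\qquad \mathcal E_0=\mathbb Ce_0,\quad \mathcal E_l=\mathcal E_{l-1}\otimes\mathbb C^{d_l}.$$

Unitaries defined on some of the summands act as the identity on the others, and generators act as zero there. The circuit starts in $e_0$ and aims at

$$u_h=M^{-1/2}\sum_{g\in G}\chi_h(g)|g\rangle .$$

These vectors are orthonormal. Given one list $\mathcal A_1,\dots,\mathcal A_l$ from each of the first $l$ levels, define recursively

$$e_l=e_{l-1}\otimes d_l^{-1/2}\sum_{j=1}^{d_l}\zeta_{\mathcal A_l(j)}|j\rangle\in\mathcal E_l .$$

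For fixed lists, this unit vector depends only on $h$. We now build two primitives and combine them recursively.

**Oracle.** Give the label $(b,j)$ the angle $\pi/T$ and the generator $|g\rangle\mapsto|g+g_{b,j}\rangle$ on $\mathbb C^G$. Block $b$ then multiplies $u_{h'}$ by

$$\exp\Big(i\pi s_b\,T^{-1}\sum_j\chi_{h+h'}(g_{b,j})\Big).$$

The average over $s_b$ is $-1$ for $h'=h$. By (iii), it is within $\pi^2\varepsilon^2/2$ of 1 for $h'\ne h$. The averaged block is therefore within $\pi^2\varepsilon^2/2$ of $I-2u_hu_h^\dagger$ in operator norm. Every oracle call below uses a new block.

**Coupling at level $l$.** Identify $\mathcal E_{l-1}\oplus\mathcal E_l$ with $\mathcal E_{l-1}\otimes\mathbb C^{d_l+1}$, where the additional basis vector is $|0\rangle$. Let $F_j=|j\rangle\langle0|-|0\rangle\langle j|$. Choose a direction $\pm$, and give the label $\mathcal A_l(j)$ the generator $\mp i\,I\otimes F_j$ and the angle $\phi_l=\pi/(2B_l\sqrt{d_l})$.

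On the second tensor factor, the list applies $e^{a_{d_l}F_{d_l}}\cdots e^{a_1F_1}$, where $a_j=\pm\phi_l\zeta_{\mathcal A_l(j)}$ and $\|a\|=\pi/(2B_l)$. The entries of this product are as follows.

- Entry $(0,0)$ is $\prod_j\cos a_j$.
- Entries $(j,0)$ and $(0,j)$ are $\sin a_j$ and $-\sin a_j$, each times a product of cosines of distinct other angles.
- For $j,j'\ge1$, entry $(j,j')$ differs from $\delta_{jj'}$ by at most $|a_ja_{j'}|$.

The product is thus within $O(\|a\|^2)$ of $I+\sum_ja_jF_j$ in Frobenius norm, and hence within $O(B_l^{-2})$ of $\exp(\sum_ja_jF_j)$ in operator norm. The latter rotates the plane of $e_{l-1}$ and $e_l$ by $\pm\pi/(2B_l)$, with the positive direction running from $e_{l-1}$ to $e_l$.

**Transfers.** For given lists $\mathcal A_1,\dots,\mathcal A_l$ we define routines $\mathrm{Up}_l$ and $\mathrm{Down}_l$. Both act as the identity on $\mathcal E_0\oplus\cdots\oplus\mathcal E_{l-1}$. Up to the errors collected in D.4, $\mathrm{Up}_l$ sends $e_l$ to $u_h$, and $\mathrm{Down}_l$ sends $u_h$ to $e_l$.

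*Level $k-1$.* The sums $g_{a_1}+\cdots+g_{a_{k-1}}$ with $a_l\in\mathcal A_l$ are distinct by the BCH bound. Let $V\subset G$ be the set of these sums, and let $\Pi_V$ be the corresponding coordinate projection. Exchanging each basis vector of $\mathcal E_{k-1}$ with the basis vector of its sum is a fixed permutation. It sends $e_{k-1}$ to $w=\Pi_Vu_h/\|\Pi_Vu_h\|$.

Write $\langle u_h,w\rangle=\sin\vartheta=r^{-1/2}$. By (D.2),

$$\tau^{3/2}\le r=\frac{M}{d_1\cdots d_{k-1}}\lesssim q\prod_{l<k}N_l\lesssim\tau^{7/4}. \tag{D.3}$$

On the plane spanned by $w$ and $u_h$, the fixed unitary $2\Pi_V-I$ of $\mathbb C^G$ agrees with $2ww^\dagger-I$. Let $\mathrm{Up}_{k-1}$ be the permutation followed by $\lfloor\pi/(4\vartheta)\rfloor\le\sqrt r$ rounds, each consisting of an oracle call and then $2\Pi_V-I$. Let $\mathrm{Down}_{k-1}$ consist of the same steps in reverse order. With exact oracles these routines are mutually inverse, and by (2) each has error at most $\vartheta\le2\tau^{-3/4}$.

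*From level $l$ to level $l-1$.* The routine $\mathrm{Up}_{l-1}$ repeats the following sequence $B_l$ times, each time with a new list $\mathcal A_l$:

$$\mathrm{Down}_l,\qquad\text{then the positive coupling on }\mathcal A_l,\qquad\text{then }\mathrm{Up}_l .$$

Ignoring errors, the first step turns $\alpha e_{l-1}+\alpha'u_h$ into $\alpha e_{l-1}+\alpha'e_l$. The second rotates $(\alpha,\alpha')$ by $\pi/(2B_l)$. The third turns $e_l$ back into $u_h$. Although $e_l$ changes with the list, every repetition rotates the same plane, spanned by $e_{l-1}$ and $u_h$. After $B_l$ repetitions, $e_{l-1}$ has become $u_h$.

The routine $\mathrm{Down}_{l-1}$ is identical but uses negative couplings, so it sends $u_h$ to $e_{l-1}$.

The abstract circuit is $\mathrm{Up}_0$. It contains $N_l$ couplings at level $l$ and $2N_{k-1}$ transfers at level $k-1$. The labels of a list are encoded only in that list's coupling; deeper routines use the list only to define the fixed set $V$. Thus each label is used at most once.

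### D.4 Number of features and error

By (D.2) and (D.3), the number of oracle calls is

$$N'\le2N_{k-1}\sqrt r\lesssim\tau^{1-\gamma}.$$

By (D.1) we have $N'\le N$, so there are enough blocks.

By (C.1), each oracle label needs one feature, and a coupling at level $l$ needs at most $d_l+(\pi\tau/(\beta B_l))^2$. The realization therefore uses

$$t\le N'T+q+\frac{\pi^2\tau^2}{\beta^2}\sum_{l<k}\frac{N_l}{B_l^2}\lesssim\tau^{2-\gamma}$$

features.

Fix $h$. First apply (C.2), and then average over the independent signs $s_b$, each of which occurs in only one oracle call. All resulting steps are contractions, so their errors add along the ideal trajectory of D.3. This gives

$$\big\|\mathbb E[\psi\mid h]-u_h\big\|\le\frac{c^2t}2+\frac{\pi^2\varepsilon^2N'}2+2N_{k-1}\vartheta+O\Big(\sum_{l<k}\frac{N_l}{B_l^2}\Big)\lesssim\tau^{-\gamma}.$$

For large $C_0$, (D.1) makes this at most $1/32$. Lemma 3 now gives

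$$\eta_{\max}\le2^{1-n/t}\le2\exp\!\big(-nc^{2-\gamma}/\ell^{Ck}\big).$$

By D.2, the distribution is $k$-wise uniform and whitened to order $k$. This proves Theorem 3(b). ∎
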